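# Approximate envy-freeness in symmetric hedonic games with coalitions of bounded size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how small the coalitions of an approximately envy-free partition can be, when $n$ agents have additively separable preferences with valuations in $[0,1]$. The known guarantees for general instances need the coalition size to grow logarithmically with $n$. We show that for symmetric preferences it need not grow at all.

For every $\varepsilon>0$ there is a finite list of sizes such that every sufficiently large symmetric instance has, for at least one $k$ on the list, a partition into coalitions of size $k$ or $k-1$ in which no agent's envy exceeds $\varepsilon k$. For fixed $\varepsilon$, such a partition can be found in expected polynomial time. The successful size may depend on the instance, and our bound on it is a tower of height $O(\varepsilon^{-2})$.

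Symmetry is essential. There are instances with binary asymmetric preferences in which every such partition with $3\le k\le\frac12\log_2 n$ has envy at least $(k-3)/2$.

## 1 Introduction

### 1.1 Background and motivation

Suppose that a large population must be divided into small teams of about the same size. Each agent has a valuation for every other agent, and values a team by adding up its valuations of the members. An agent is envious if it would gain by taking the place of someone in another team.

McKay, Cseh and Manlove [1] studied this problem for teams of three. They showed that an envy-free partition may not exist, and that deciding existence is NP-complete even for binary symmetric preferences of maximum degree 3. They proposed two directions that we combine here: larger constant coalition sizes, and approximate envy-freeness.

With valuations in $[0,1]$ and coalitions of size $k$, envy is trivially at most $k$. The known general guarantees [2, 3] improve on this only when $k=\Omega(\log n)$. They make every agent nearly indifferent between all the coalitions. For constant $k$ this approach breaks down. In a random friendship graph of density $1/2$, a typical agent sees some coalition made up entirely of its friends, so its own coalition must be almost as good.

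Maximising welfare does not work either. If $k+1$ agents are mutual friends and the others have no friends, it puts $k$ of them together and leaves the last with utility $0$.

It is therefore natural to ask whether coalitions must grow with the population before envy can be made small. We show that the answer depends on whether preferences are symmetric.

### 1.2 Preliminaries

An *additively separable hedonic game* (ASHG) has a set $N$ of $n$ agents and a valuation $v_a(b)$ for all $a,b\in N$, with $v_a(a)=0$. **Throughout, valuations lie in $[0,1]$.** In algorithmic statements they are rational. Preferences are *symmetric* if $v_a(b)=v_b(a)$ for all $a,b$, and *binary* if every valuation is $0$ or $1$. The utility of $a$ for $S\subseteq N$ is $u_a(S)=\sum_{b\in S}v_a(b)$.

For a partition $\pi$ of $N$, let $\pi(a)$ be the coalition containing $a$. We call $\pi$ *$k$-balanced* if every coalition has size $k$ or $k-1$. Following [3], $\pi$ is *envy-free up to $r$* (EF-$r$) if
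$$u_a(S)\le u_a(\pi(a))+r\qquad\text{for all }a\in N\text{ and }S\in\pi .$$
In particular, no agent gains more than $r$ by swapping places with another.

We shall work with tuples $X=(x_1,\dots,x_L)\in N^L$, in which repeated entries are allowed. Define
$$\bar u_a(X)=\frac1L\sum_{i}v_a(x_i),\qquad q(X)=\frac1L\sum_i\bar u_{x_i}(X).$$
For $H\subseteq N$, let $\mu(H)=|H|/n$, and let $X(H)$ be the fraction of positions of $X$ whose entry is in $H$. The *density* of a family $\mathcal F\subseteq N^L$ is $d(\mathcal F)=|\mathcal F|/n^L$.

### 1.3 Our contribution

Our main result is Theorem 4.1. Fix $\varepsilon$ and any list of $m=O(\varepsilon^{-2})$ sizes that starts high enough and grows quickly enough. Then every sufficiently large symmetric ASHG has a $k$-balanced EF-$\varepsilon k$ partition for at least one $k$ on the list, and one can be found in expected polynomial time. The guarantee holds for every agent, and it needs no assumption on degrees or on the structure of the instance. To our knowledge, it is the first such guarantee in which the coalition size is independent of $n$.

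We do not show that a single prescribed size works for all instances. We obtain that stronger conclusion only for replicated instances (Corollary 4.2). Table 1 summarises the position for large $n$.

| preferences | coalition size | envy | shown in |
|---|---|---|---|
| symmetric, binary | any $k$ | $O(\sqrt{k\log (n/k)})$ achievable | [2] |
| symmetric | $k$ or $k-1$, for some $k$ on a list depending only on $\varepsilon$ | $\varepsilon k$ achievable | Thm. 4.1 |
| symmetric, $k$ copies of each agent | exactly $k$, for any large $k$ | $\varepsilon k$ achievable | Cor. 4.2 |
| binary | $k$ or $k-1$, for all $3\le k\le\frac12\log_2 n$ | $(k-3)/2$ may be unavoidable | Thm. 5.1 |

*Table 1: Bounds on envy in balanced partitions.*

#### 1.3.1 Structure of the paper

In Section 2 we construct *coherent* families of tuples. In such a family, most entries of each tuple like it almost as much as any other tuple in the family. We also show that if every family we construct is unrepresentative of the population, in a precise sense, then a bounded potential can be decreased. This is the only section that uses symmetry.

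In Section 3 we give a subroutine that takes a coherent family and either builds the desired partition or shows that the family is unrepresentative. In Section 4 we combine the two parts. Section 5 contains the lower bound, and Section 6 lists open problems.

### 1.4 Related work

#### 1.4.1 Envy and restricted coalition size

Li et al. [2] introduced EF-$r$ for partitions of a graph into $g$ parts whose sizes differ by at most one. Using discrepancy theory they obtained $r=O(\sqrt{(n/g)\log g})$. For graphs of maximum degree $\Delta$, Shah and Viswanathan [3] obtained $r=O(\sqrt{(\Delta/g)\log(g\Delta)}+\log(g\Delta))$, together with an approximate core guarantee. These results allow $g$ to be prescribed, and they are stronger than ours for large coalitions. When $n/g$ is constant and $n$ grows, both exceed the trivial bound.

Deligkas et al. [4] studied further relaxations of envy-freeness and proved existence results for tree-like friendship graphs. Wright and Vorobeychik [5] gave an instance with six agents and teams of three in which envy cannot be bounded by a single teammate.

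#### 1.4.2 Methods

The use of welfare as a potential in symmetric ASHGs goes back to Bogomolnaia and Jackson [6]. Our refinement argument is modelled on the strong regularity lemma of Alon et al. [7], and our counting arguments are in the style of Kővári, Sós and Turán [8].

We round fractional packings with Rödl's nibble [9], in the form due to Kahn [10]. We place the last agents using the algorithmic version of Haxell's theorem [11] due to Graf and Haxell [12]. Haxell's method was applied to fair allocation by Asadpour et al. [13].

The lower bound adapts Erdős's argument on random tournaments [14]. A similar need for large supports is known for well-supported Nash equilibria [15].

## 2 Coherent families

In this section preferences are symmetric. We first fix parameters and prove two sampling lemmas. We then construct the families, and finally show how to make progress when none of them is usable.

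### 2.1 Parameters and sampling

Fix $\varepsilon\in(0,1]$ and let
$$D=\lceil 40/\varepsilon\rceil,\qquad \theta=1/D,\qquad \delta=\theta^2/32 .$$
With a size $k$ we associate the following parameters:

- $\ell$ is a multiple of $D$ with $(1-8\theta)\ell\le k\le(1-7\theta)\ell$;
- $p$ is the largest multiple of $4D$ with $p^{20}\le\ell$;
- $s=p^5$ and $\xi=1/(4p^2)$.

In Sections 2 and 3 we assume that $k$ exceeds a suitable polynomial in $1/\varepsilon$. In particular $p\ge 4D$, so $2\xi\le\delta$. We also assume that $n$ is sufficiently large in terms of $\varepsilon$ and the sizes under discussion. Constants in asymptotic notation may depend on these quantities but not on the instance.

**Definition 2.1.** A family $\mathcal F\subseteq N^\ell$ is *coherent* if, for every $B\in\mathcal F$, all but at most $2\theta\ell$ positions of $B$ hold an agent $b$ with
$$\bar u_b(B)\ge \bar u_b(B')-2\theta\quad\text{for all }B'\in\mathcal F.$$
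A *refutation* of $\mathcal F$ is a collection of at most $\ell^6$ subsets of $N$ with the following property: the tuples $B\in\mathcal F$ that satisfy $B(H)\le\mu(H)+\theta$ for every $H$ in the collection have density less than $n^{-\theta/4}$.

An *$h$-sample* of $X\in N^L$ is a tuple $(x_{i_1},\dots,x_{i_h})$ whose indices are independent and uniform in $\{1,\dots,L\}$.

**Lemma 2.2.** *Let $Y$ be an $h$-sample of $X$, where $h\ge2/\xi$, and fix $T$ functions from $N$ to $[0,1]$. With probability at least $1-2(T+h+1)e^{-\xi^2h/2}$, all of the following hold:*

1. *the averages of each function over $Y$ and over $X$ differ by at most $\xi$;*
2. *$|\bar u_{y_i}(Y)-\bar u_{y_i}(X)|\le\xi$ for every $i$;*
3. *$|q(Y)-q(X)|\le2\xi$.*

*Proof.* Apply Hoeffding's inequality to the $T$ functions and to the additional function $a\mapsto\bar u_a(X)$. Given $y_i$, the quantity $h\bar u_{y_i}(Y)$ is a sum of $h-1$ independent variables in $[0,1]$. Its mean is within $1\le \xi h/2$ of $h\bar u_{y_i}(X)$. So the second statement fails for a given $i$ with probability at most $2e^{-\xi^2h/2}$. The third follows by averaging the second over $i$ and using the additional function. ∎

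**Lemma 2.3.** *Let $\mathcal S\subseteq N^h$ and let $r$ be a positive integer. The tuples $X\in N^L$ whose $h$-sample lies in $\mathcal S$ with probability greater than $rh^2/L$ have density at most $(L^h d(\mathcal S))^r$.*

*Proof.* Fix fewer than $r$ index sequences of length $h$. A random index sequence repeats an index, or shares an index with a fixed sequence, with probability at most $rh^2/L$. So for each $X$ in question we can greedily choose $r$ pairwise disjoint index sequences, without repetitions, that each select a member of $\mathcal S$. There are at most $L^{rh}$ choices of such sequences, and each choice works for a family of density $d(\mathcal S)^r$. ∎

### 2.2 Constructing the families

A *classification* for size $k$ is a partition $P$ of $N$ into at most $p$ classes. Let
$$\operatorname{disc}_P(X)=\sum_{c\in P}|X(c)-\mu(c)|.$$
The *potential* $\rho_k(P)$ is the largest $\rho$ for which
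$$\{Y\in N^s:\ \operatorname{disc}_P(Y)\le 1/p,\ q(Y)\ge\rho\}$$
has density at least $1/n$. By Lemma 2.2, applied to a tuple that lists each agent once, at least half of all $s$-tuples meet the first condition. Hence $\rho_k(P)$ is well defined and lies in $[0,1]$.

Fix $P$ and write $\rho=\rho_k(P)$. Call $Y\in N^s$ *improvable* if $\operatorname{disc}_P(Y)\le1/p$, $q(Y)\ge\rho-3\delta$, and there is a set $I$ of $\theta s/4$ positions with the following property. For each $i\in I$, at least $n^{1-1/s}$ agents $b$ in the class of $y_i$ satisfy
$$\bar u_b(Y)\ge\bar u_{y_i}(Y)+\theta/2 .$$
Let $\mathcal I$ be the family of improvable tuples.

**Lemma 2.4.** $d(\mathcal I)\le n^{-1/(2s)}$.

*Proof.* For each $Y\in\mathcal I$ fix a set $I$ as above. Form $Y'$ by replacing each $y_i$ with $i\in I$ by one of the corresponding agents $b$. This leaves $\operatorname{disc}_P$ unchanged.

Let $V$ be the matrix of valuations and let $y$ be the empirical distribution of $Y$, so that $q(Y)=y^{\top}Vy$. The empirical distribution of $Y'$ is $y+w$ with $w=w^+-w^-$, where $w^+$ and $w^-$ are nonnegative and each has total mass $\theta/4$. Since $V$ is symmetric with entries in $[0,1]$,
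$$q(Y')-q(Y)=2w^{\top}Vy+w^{\top}Vw\ \ge\ 2\cdot\frac\theta4\cdot\frac\theta2-2\Big(\frac\theta4\Big)^2=4\delta .$$
Thus $q(Y')>\rho$. By the definition of $\rho$, the tuples $Y'$ obtained in this way have density less than $1/n$.

Each $Y$ yields at least $n^{\theta s/4-\theta/4}$ tuples $Y'$, and each $Y'$ arises from at most $2^sn^{\theta s/4}$ tuples $Y$. Therefore $d(\mathcal I)\le2^sn^{\theta/4-1}\le n^{-1/(2s)}$. ∎

For an agent $a$, let $\mathcal R_a$ consist of the tuples $Y\in N^s$ for which fewer than $n^{1-1/s}$ agents $b$ in the class of $a$ have $\bar u_b(Y)\ge\bar u_a(Y)$. A given $Y$ belongs to $\mathcal R_a$ for fewer than $n^{1-1/s}$ agents $a$ in each class. To see this, consider such an agent with the least value of $\bar u_a(Y)$. Consequently the set
$$W=\{a\in N:\ d(\mathcal R_a)>n^{-1/(2s)}\}$$
has size at most $pn^{1-1/(2s)}=o(n)$.

Call $B\in N^\ell$ *regular* if each of the families $\mathcal I$ and $\mathcal R_a$, for $a\notin W$, contains an $s$-sample of $B$ with probability at most $6s^3/\ell$. Note that $6s^3/\ell\le 6/p^5$. By Lemma 2.3 with $r=6s$, the irregular tuples have density at most
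$$(n+1)\big(\ell^sn^{-1/(2s)}\big)^{6s}=O(n^{-2}).\tag{1}$$

A *candidate* is a regular tuple $B$ with
$$\operatorname{disc}_P(B)\le\frac1{2p},\qquad q(B)\ge\rho-2\delta,\qquad B(W)\le\theta.\tag{2}$$
For $c\in P$ let $M_c(B)=\max_{a\in c\setminus W}\bar u_a(B)$, or $0$ if $c\subseteq W$. The *signature* of $B$ is the vector $(\lfloor M_c(B)/\theta\rfloor)_{c\in P}$. There are at most $(D+1)^p$ signatures. Let $\mathcal F_\sigma$ be the family of candidates with signature $\sigma$.

**Lemma 2.5.** *Each family $\mathcal F_\sigma$ is coherent.*

*Proof.* Let $B\in\mathcal F_\sigma$. Let $U$ be the set of agents $b\notin W$ with $\bar u_b(B)<M_c(B)-\theta$, where $c$ is the class of $b$. We claim that $B(U)\le\theta$.

Suppose not. For each class $c\not\subseteq W$, choose $z_c\in c\setminus W$ attaining $M_c(B)$. Apply Lemma 2.2 to an $s$-sample $Y$ of $B$, using the indicators of the classes, the indicator of $U$, and the functions $v_{z_c}$. Since $\xi^2s/2=p/32$, its conclusions fail with probability less than $1/4$. By regularity, $Y$ lies in $\mathcal I$ or in some $\mathcal R_{z_c}$ with probability at most $6(p+1)/p^5<1/4$. Fix a $Y$ that avoids all these events.

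We have $\operatorname{disc}_P(Y)\le1/p$, $q(Y)\ge\rho-3\delta$ and $Y(U)\ge\theta/4$. If $y_i\in U\cap c$, then
$$\bar u_{z_c}(Y)\ge M_c(B)-\xi>\bar u_{y_i}(B)+\theta-\xi\ge\bar u_{y_i}(Y)+\theta/2 .$$
As $Y\notin\mathcal R_{z_c}$, at least $n^{1-1/s}$ agents of $c$ value $Y$ at least as highly as $z_c$ does. So $Y$ is improvable, a contradiction. This proves the claim.

All but at most $2\theta\ell$ positions of $B$ therefore hold an agent $b\notin U\cup W$. Let $c$ be the class of such an agent and let $B'\in\mathcal F_\sigma$. The two signatures agree, so
$$\bar u_b(B)\ge M_c(B)-\theta\ge M_c(B')-2\theta\ge\bar u_b(B')-2\theta. \qquad∎$$

### 2.3 Refining the classification

**Lemma 2.6.** *Suppose that we are given a refutation of every $\mathcal F_\sigma$. Let $P'$ be obtained by splitting the classes of $P$ along $W$ and along every set in these refutations. If $k'\ge2^{2^k}$, then $P'$ is a classification for size $k'$ and*
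$$\rho_{k'}(P')<\rho_k(P)-\delta .$$

*Proof.* Let $p'$ and $s'$ be the parameters associated with $k'$. We split along at most $(D+1)^p\ell^6+1\le2^{\sqrt\ell}$ sets, so $P'$ has at most $p\cdot 2^{2^{\sqrt\ell}}\le p'$ classes. We also have $p'\ge4p$ and $s'>16D\ell^2$.

Suppose that $\rho_{k'}(P')\ge\rho-\delta$. Then the tuples $X\in N^{s'}$ with $\operatorname{disc}_{P'}(X)\le1/p'$ and $q(X)\ge\rho-\delta$ have density at least $1/n$. Let $\mathcal S$ consist of the tuples $B\in N^\ell$ that satisfy (2) and have $B(H)\le\mu(H)+\theta$ for every set $H$ in every refutation.

Take one of these tuples $X$. Apply Lemma 2.2 to an $\ell$-sample of $X$, using the indicators of the classes of $P$ and of the splitting sets. The failure probability is at most
$$2\big(p+2^{\sqrt\ell}+\ell+1\big)e^{-\ell^{4/5}/32}<1/2 .$$
Each of these sets is a union of classes of $P'$. Since $1/p'+p\xi\le1/(2p)$, $2\xi\le\delta$ and $\mu(W)=o(1)$, the conclusions of the lemma place the sample in $\mathcal S$. Lemma 2.3 with $r=8D$ now gives $1/n\le((s')^{\ell}d(\mathcal S))^{8D}$. Hence $d(\mathcal S)=\Omega(n^{-\theta/8})$.

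On the other hand, every regular member of $\mathcal S$ belongs to some $\mathcal F_\sigma$ and satisfies all the inequalities in its refutation. Together with (1), this gives $d(\mathcal S)=O(n^{-\theta/4})$, a contradiction. ∎

## 3 From a coherent family to a partition

In this section we fix a coherent family $\mathcal F\subseteq N^\ell$. We describe Subroutine `pack`, which returns either a $k$-balanced EF-$\varepsilon k$ partition or a refutation of $\mathcal F$.

The subroutine gives each agent a target utility (Section 3.1). It tries to meet the targets of almost all agents (Section 3.2), and then those of the rest (Section 3.3). Each failed attempt lowers some targets.

### 3.1 Targets and admissible coalitions

For $\mathcal E\subseteq N^\ell$, $a\in N$ and $\tau\in\{0,\theta,2\theta,\dots,1\}$, let
$$\mathcal E[a,\tau]=\{B\in\mathcal E:\bar u_a(B)\ge\tau\}.$$
Call $\mathcal E$ *solid* if every $\mathcal E[a,\tau]$ is either empty or of density at least $n^{-1-\theta/2}$.

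Starting from any family, repeatedly delete a nonempty $\mathcal E[a,\tau]$ whose density is below this bound. No member of a solid subfamily is ever deleted, so the result is the unique largest solid subfamily. Each pair $(a,\tau)$ is used at most once, so the deleted tuples have density at most $(D+1)n^{-\theta/2}$.

For a collection $\mathcal H$ of subsets of $N$, let $\mathcal E_{\mathcal H}$ be the largest solid subfamily of
$$\{B\in\mathcal F:\ B(H)\le\mu(H)+3\theta\text{ for all }H\in\mathcal H\}.\tag{3}$$
The *target* $t_{\mathcal H}(a)$ is the largest $\tau$ with $\mathcal E_{\mathcal H}[a,\tau]\neq\varnothing$, or $0$ if $\mathcal E_{\mathcal H}$ is empty. Enlarging $\mathcal H$ can only shrink $\mathcal E_{\mathcal H}$ and lower the targets. Define
$$\operatorname{cost}(\mathcal H)=\sum_{a\in N}t_{\mathcal H}(a)+\theta\ell^{-5}\sum_{H\in\mathcal H}|H| .$$

**Lemma 3.1.** *If $\mathcal E_{\mathcal H}=\varnothing$ and $\sum_{H\in\mathcal H}\mu(H)\le D\ell^5+D$, then a refutation of $\mathcal F$ can be computed from $\mathcal H$ in polynomial time.*

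*Proof.* The family (3) has density at most $(D+1)n^{-\theta/2}<n^{-\theta/4}$. Keep each $H$ with $\mu(H)\ge\theta$. Greedily group the other sets so that the sum of their measures is below $2\theta$ in every group, and is at least $\theta$ in all groups but one. Replace each group by its union.

This leaves at most $D(D\ell^5+D)+1\le\ell^6$ sets. Any $B\in\mathcal F$ with $B(H)\le\mu(H)+\theta$ for all of them belongs to (3). So they form a refutation. ∎

Until Section 3.4, fix $\mathcal H$ with $\mathcal E_{\mathcal H}\ne\varnothing$, and write $\mathcal E=\mathcal E_{\mathcal H}$ and $t=t_{\mathcal H}$. An *advance* is a collection $\mathcal H'$ of at most $D$ sets such that either $\mathcal E_{\mathcal H\cup\mathcal H'}=\varnothing$ or $\operatorname{cost}(\mathcal H\cup\mathcal H')<\operatorname{cost}(\mathcal H)$.

Given a collection $\mathcal H'$, let
$$\mathcal E_a=\{B\in\mathcal E:\ \bar u_a(B)\ge t(a),\ B(H)\le\mu(H)+3\theta\text{ for all }H\in\mathcal H'\}.$$
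Call $a$ *robust* for $\mathcal H'$ if $d(\mathcal E_a)\ge n^{-1-\theta/2}$.

**Lemma 3.2.** *If $\mathcal H'$ has at most $D$ sets and is not an advance, then all but at most $\ell^{-5}\sum_{H\in\mathcal H'}|H|$ agents are robust for $\mathcal H'$.*

*Proof.* Adding $\mathcal H'$ does not lower the cost, and a target that falls does so by at least $\theta$. So at most the stated number of targets fall. For every other agent $a$, the family $\mathcal E_{\mathcal H\cup\mathcal H'}[a,t(a)]$ is nonempty and is contained in $\mathcal E_a$. Solidity gives the density bound. ∎

Say that $a$ is *content* with $B$ if $\bar u_a(B)\ge t(a)-2\theta$. Every $B\in\mathcal E$ has two properties:

- $\bar u_a(B)<t(a)+\theta$ for every agent $a$, by the definition of $t$;
- all but at most $2\theta\ell$ positions of $B$ hold agents content with $B$, by coherence.

A set $C$ of $k$ agents is *admissible* if there is a *witness* $B\in\mathcal E$ such that every member of $C$ is content with $B$, and at least $(1-16\theta)\ell$ members of $C$ occur in $B$.

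**Lemma 3.3.** *If every coalition of a $k$-balanced partition $\pi$ is contained in an admissible set, then $\pi$ is EF-$\varepsilon k$.*

*Proof.* Let $C$ be admissible with witness $B$. At most $k-(1-16\theta)\ell\le9\theta\ell$ members of $C$ do not occur in $B$. Hence, for every agent $a$,
$$\ell\,\bar u_a(B)-16\theta\ell\le u_a(C)\le\ell\,\bar u_a(B)+9\theta\ell .$$
It follows that $u_a(S)\le\ell t(a)+10\theta\ell$ for all $S\in\pi$, while $u_a(\pi(a))\ge\ell t(a)-18\theta\ell-1$. Since $\ell\le5k/4$, the difference is at most $28\theta\ell+1\le40\theta k\le\varepsilon k$. ∎

### 3.2 Assigning almost all agents

Let $\zeta=\ell^{-4}$. An *$\alpha$-packing* gives a weight $x_C\ge0$ to each admissible set $C$, subject to two conditions. The sets containing any one agent have total weight at most $1$, and the sets containing any pair of agents have total weight at most $\alpha$. We call the first total the agent's *load*, and write $|x|=\sum_Cx_C$.

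The next lemma is the standard nibble [9, 10]. We include a proof to make the algorithm explicit.

**Lemma 3.4.** *There is a rational $\alpha>0$, depending only on $k$ and $\zeta$, with the following property. Given an $\alpha$-packing $x$, at least $|x|-\zeta n/k$ pairwise disjoint admissible sets can be found in expected polynomial time.*

*Proof.* Choose $\lambda\in(0,1)$ and an integer $R$ such that $\gamma=e^{-\lambda}$ is rational and $e^{-\lambda k}(1-\gamma^R)\ge1-\zeta/4$. In this proof, implied constants depend only on $k$, $\lambda$ and $R$.

In one round, each set $C$ *fires* with probability $1-e^{-\lambda x_C}$, and each agent of load $y$ fires with probability $1-e^{-\lambda(1-y)}$, all independently. We select every fired set that meets no other fired set. In expectation at least $\lambda e^{-\lambda k}|x|$ sets are selected. We then remove every agent that fired or lies in a fired set.

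Each agent survives with probability exactly $\gamma$. All agents of a set $S$ with $|S|\le2k$ survive with probability
$$\exp\Big(-\lambda|S|+\lambda\sum_Cx_C\max\{|C\cap S|-1,0\}\Big),$$
which lies between $\gamma^{|S|}$ and $(1+O(\alpha))\gamma^{|S|}$.

Give each surviving set the new weight $\gamma^{1-k}x_C$. The expected total weight is at least $\gamma|x|$. Given that an agent $a$ survives, its new load has mean at most $1+O(\alpha)$ and variance $O(\alpha)$. For the variance, the displayed estimate handles pairs $C,C'$ with $C\cap C'=\{a\}$, and the other pairs of sets containing $a$ have $\sum x_Cx_{C'}\le k\alpha$. Reducing weights until all loads are at most $1$ therefore loses $O(\sqrt\alpha)n$ in expectation. The result is a $\gamma^{1-k}\alpha$-packing on the surviving agents.

After $R$ rounds, the expected number of selected sets is at least
$$\lambda e^{-\lambda k}\frac{1-\gamma^R}{1-\gamma}|x|-O(\sqrt\alpha)n\ \ge\ |x|-\frac{\zeta n}{2k},$$
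provided $\alpha$ is small enough. This number never exceeds $n/k$, so a run succeeds with probability at least $\zeta/2$. We repeat until one does. ∎

Fix this $\alpha$.

**Lemma 3.5.** *In polynomial time we can find either an advance or an $\alpha$-packing $x$ with $|x|\ge(1-2\zeta)n/k$.*

*Proof.* Solve the linear program that maximises $|x|$ over $\alpha$-packings, together with its dual. We obtain nonnegative weights $\psi$ on agents and $\chi$ on pairs such that
$$\psi(N)+\alpha\sum_e\chi(e)=|x|\le n/k,\qquad \psi(C)+\sum_{e\subseteq C}\chi(e)\ge1\quad\text{for all admissible }C.\tag{4}$$
Order the agents by decreasing $\psi$. For $1\le i\le D$, let $H_i$ consist of the first $\lceil i\theta n\rceil$ agents. If $\mathcal H'=\{H_1,\dots,H_D\}$ is an advance, return it. Assume that it is not. We show that $|x|$ is large by constructing an admissible set of small dual weight.

*Finding a tuple that suits many agents of low weight.* Let $\Gamma$ be the graph of pairs $e$ with $\chi(e)>\zeta/k^2$. By (4) it has $O(n)$ edges. Let $Z$ consist of the last $\lceil\zeta n\rceil$ agents in the order. By Lemma 3.2, at most $D\ell^{-5}n\le\zeta n/4$ agents are not robust for $\mathcal H'$. All but $\zeta n/4$ agents have degree $O(1)$ in $\Gamma$. So at least $\zeta n/2$ agents of $Z$ are robust and have degree $O(1)$.

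Divide the $\ell$ positions into $D$ intervals of length $\theta\ell$, and let $\ell^*=(1-\theta)\ell$. For $\mathcal A\subseteq N^\ell$, let $\mathcal A^{(i)}\subseteq N^{\ell^*}$ be the projection that forgets the $i$th interval. The Loomis–Whitney inequality [16] states that $|\mathcal A|^{D-1}\le\prod_i|\mathcal A^{(i)}|$. Thus for each robust $a$ there is an $i$ with
$$d(\mathcal E_a^{(i)})\ge d(\mathcal E_a)^{1-\theta}\ge n^{-1+\theta/2}.$$
One value of $i$ serves a set $Z'\subseteq Z$ of $\Omega(n)$ robust agents of degree $O(1)$.

There are $\Omega(n^{\ell^*+\theta/2})$ pairs $(a,X)$ with $a\in Z'$ and $X\in\mathcal E_a^{(i)}$. View them as tuples of length $\ell^*+1$. Only $O(n^{\ell^*})$ such tuples have two entries that are equal or adjacent in $\Gamma$, and we discard these. Some $X$ still appears with $\Omega(n^{\theta/2})$ agents $a$. Their degrees are bounded, so they include a set $A$ of $k$ pairwise nonadjacent agents.

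Each $a\in A$ has a tuple $B_a\in\mathcal E_a$ that projects to $X$. Let $B$ be one of these tuples. It differs from each $B_a$ in at most $\theta\ell$ positions, so every member of $A$ is content with $B$.

*Forming the admissible set.* The entries of $X$ are distinct, and at least $(1-3\theta)\ell$ of them are content with $B$. Of these content entries, keep the $(1-16\theta)\ell$ that come last in the order. At least $13\theta\ell$ earlier ones are dropped. Add members of $A$ to obtain a set $C$ of $k$ agents. Then $C$ is admissible with witness $B$, and it contains no edge of $\Gamma$. By (4), $\psi(C)\ge1-\zeta$.

*Bounding its weight.* For $y\ge0$ let $S_y=\{a:\psi(a)>y\}$, which is an initial segment of the order. We claim that
$$|C\cap S_y|\le\frac{k\,\mu(S_y)}{1-\zeta}.\tag{5}$$
If $S_y$ meets $Z$, then $\mu(S_y)\ge1-\zeta$ and (5) is immediate. Otherwise $S_y$ misses $A$. Some $H_i\supseteq S_y$ has $\mu(H_i)\le\mu(S_y)+2\theta$, so $B(S_y)\le\mu(S_y)+5\theta$. If $C$ meets $S_y$, then all the dropped entries lie in $S_y$. Hence
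$$|C\cap S_y|\le\ell\mu(S_y)+5\theta\ell-13\theta\ell\le(1-8\theta)\ell\,\mu(S_y)\le k\,\mu(S_y).$$
This proves (5). Integrating over $y$ gives $\psi(C)\le k\psi(N)/((1-\zeta)n)$. Therefore $|x|\ge\psi(N)\ge(1-\zeta)^2n/k$. ∎

### 3.3 Assigning the remaining agents

We use the following consequence of a theorem of Graf and Haxell.

**Proposition 3.6** ([12, Theorem 4]). *For fixed $r$ there is a polynomial-time algorithm that, given families $(\mathcal A_z)_{z\in Z}$ of $r$-element sets, returns one of the following:*

1. *pairwise disjoint sets $A_z\in\mathcal A_z$, one for each $z\in Z$;*
2. *a nonempty $Z'\subseteq Z$, and a set of at most $3r|Z'|$ elements that meets every member of $\bigcup_{z\in Z'}\mathcal A_z$.*

To obtain this form, note first that an empty $\mathcal A_z$ gives the second outcome. Otherwise, take the graph on pairs $(z,A)$ with $A\in\mathcal A_z$, in which two pairs with different $z$ are adjacent if their sets intersect. No vertex has $r+1$ independent neighbours with distinct values of $z$. For such graphs the cited algorithm returns either an independent transversal, or a set $Z'$ and fewer than $3|Z'|$ vertices that include a neighbour of every $(z,A)$ with $z\in Z'$. The union of the sets at these vertices gives the second outcome.

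**Lemma 3.7.** *Suppose that we are given disjoint admissible sets covering all but at most $3\zeta n$ agents. In polynomial time we can find either an advance or a $k$-balanced EF-$\varepsilon k$ partition.*

*Proof.* Let $Z$ be the set of uncovered agents. The *blocks* are the given admissible sets and the singletons $\{z\}$ for $z\in Z$. An *option* for $z\in Z$ is a set $S$ of $k-1$ agents, from $k-1$ different blocks, such that $S\cup\{z\}$ is admissible. Let $\mathcal A_z$ contain, for each option for $z$, the set of blocks that it meets. Apply Proposition 3.6 with $r=k-1$.

In the first outcome we obtain options $S_z$ that together take at most one agent from each block. Remove these agents from the given admissible sets. For each $z\in Z$, form the coalition $S_z$ if $z$ belongs to another chosen option, and the coalition $S_z\cup\{z\}$ otherwise. This gives a $k$-balanced partition to which Lemma 3.3 applies.

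In the second outcome we obtain $Z'$ and at most $3k|Z'|$ blocks, whose union $H$ meets every option for every $z\in Z'$. We have $|H|\le3k^2|Z'|$, and so $\mu(H)\le9k^2\zeta\le\theta$. We claim that $\{H\}$ is an advance.

Suppose not. Since $\ell^{-5}|H|<|Z'|$, Lemma 3.2 gives a $z\in Z'$ that is robust for $\{H\}$. In particular $d(\mathcal E_z)\ge n^{-2}$. Call a pair of positions in a tuple *clashing* if their entries lie in the same block. The tuples with three disjoint clashing pairs have density $O(n^{-3})$. So for some $B\in\mathcal E_z$, deleting at most four positions leaves entries from pairwise different blocks.

From these entries delete $z$, if it is present. Also delete the at most $4\theta\ell$ entries in $H$, and the at most $2\theta\ell$ entries that are not content with $B$. At least $(1-6\theta)\ell-5\ge k-1$ entries remain. Any $k-1$ of them form an option for $z$, with witness $B$. This option misses $H$, a contradiction. ∎

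### 3.4 The subroutine

**Lemma 3.8.** *Given a coherent family $\mathcal F$, we can find in expected polynomial time either a $k$-balanced EF-$\varepsilon k$ partition or a refutation of $\mathcal F$.*

*Proof.* Subroutine `pack` starts with $\mathcal H=\varnothing$. While $\mathcal E_{\mathcal H}\neq\varnothing$, it applies Lemmas 3.5, 3.4 and 3.7 in turn. If it finds a partition, it returns it. As soon as it finds an advance, it adds the advance to $\mathcal H$ and begins the next iteration.

The cost is initially at most $n$, and it is always a nonnegative multiple of $\theta\ell^{-5}$. Every advance except possibly the last lowers it. So there are $O(n)$ iterations. Every family involved has at most $n^\ell$ members, so each iteration takes expected polynomial time.

While the cost is at most $n$ we have $\sum_{H\in\mathcal H}\mu(H)\le D\ell^5$, and the last advance adds at most $D$ to this sum. Hence, if $\mathcal E_{\mathcal H}$ becomes empty, Lemma 3.1 supplies a refutation. ∎

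## 4 Symmetric preferences

In this section we assemble the main algorithm. It works through a list of sizes $k_1,\dots,k_m$.

> **Algorithm 1.**
> Set $P\leftarrow\{N\}$. For $j=1,\dots,m$:
> 1. Construct the families $\mathcal F_\sigma$ for the classification $P$ and the size $k_j$.
> 2. Run `pack` on each of them. If any run returns a partition, return that partition.
> 3. Otherwise, replace $P$ by the refinement in Lemma 2.6.

**Theorem 4.1.** *Let $\varepsilon\in(0,1]$ and $m=32\lceil40/\varepsilon\rceil^2$. There is a $k_0$, depending only on $\varepsilon$, for which the following holds. Let $k_1,\dots,k_m$ be integers with $k_1\ge k_0$ and $k_{j+1}\ge2^{2^{k_j}}$ for all $j<m$. Then there is an $n_0$ such that every ASHG with symmetric valuations in $[0,1]$ and at least $n_0$ agents has a $k_j$-balanced EF-$\varepsilon k_j$ partition for some $j$. For fixed $\varepsilon,k_1,\dots,k_m$, such a partition can be found in expected polynomial time.*

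*Proof.* Run Algorithm 1. By Lemma 2.5 every input to `pack` is coherent. By Lemma 3.8, any partition it returns has the required properties.

Suppose that no partition is returned, and put $k_{m+1}=2^{2^{k_m}}$. By Lemma 2.6, iteration $j$ produces a classification for size $k_{j+1}$ and lowers the potential by more than $\delta$. The potential starts at no more than $1$, and $m\delta=1$. So the final potential is negative, which is impossible.

The potential, the set $W$ and the families $\mathcal F_\sigma$ can all be computed by enumerating tuples of constant length. The number of calls to `pack` is bounded independently of $n$. The expected running time is therefore polynomial. ∎

Taking each $k_j$ as small as permitted bounds the coalition size by a tower of twos of height $O(\varepsilon^{-2})$.

We next deduce a result for a prescribed size. The *$k$-fold replica* of an ASHG has $k$ copies of each agent, and each copy of $a$ values each copy of $b$ at $v_a(b)$. The number of original agents is unrestricted.

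**Corollary 4.2.** *For every $\varepsilon\in(0,1]$ and all $k$ sufficiently large in terms of $\varepsilon$, the $k$-fold replica of any ASHG with symmetric valuations in $[0,1]$ has an EF-$\varepsilon k$ partition into coalitions of size exactly $k$.*

*Proof.* Apply Theorem 4.1 to the original game, with $\varepsilon/4$ in place of $\varepsilon$ and a fixed list with $k_1\ge4/\varepsilon$. If the game has fewer than $n_0$ agents, use the partition $\{N\}$ instead. In either case we obtain a partition $\pi$ whose coalitions have size at most some $K=K(\varepsilon)$, and which satisfies
$$\frac{u_a(S)}{|S|}\le\frac{u_a(\pi(a))}{|\pi(a)|}+\frac\varepsilon2\qquad\text{for all }a\in N,\ S\in\pi .$$
For each $S\in\pi$, list the copies of its members by repeating a fixed ordering of $S$ a total of $k$ times. Cut this list into intervals of length $k$. In each interval, the number of copies of each member of $S$ is within $1$ of $k/|S|$. So a copy of any agent $a$ values the interval to within $K$ of $k\,u_a(S)/|S|$. The resulting envy is at most $\varepsilon k/2+2K$, which is at most $\varepsilon k$ once $k\ge4K/\varepsilon$. ∎

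## 5 Binary preferences without symmetry

In this section we show that, without symmetry, one instance can defeat all small sizes at once.

**Theorem 5.1.** *For every sufficiently large $n$ there is an ASHG with $n$ agents and binary preferences that has the following property. If $3\le k\le\frac12\log_2n$, then in every $k$-balanced partition some agent gains at least $(k-3)/2$ by swapping places with another.*

*Proof.* Independently for each pair $\{a,b\}$, set $(v_a(b),v_b(a))$ to $(1,0)$ or $(0,1)$ with equal probability. Fix $k$ and a $k$-balanced partition $\pi$, and reveal the valuations inside its coalitions. By averaging, each $S\in\pi$ has a member $a_S$ with $u_{a_S}(S)\le(k-1)/2$.

For distinct $S,T\in\pi$, consider the event that $a_S$ values every member of $T\setminus\{a_T\}$ at $1$. If it occurs, then $a_S$ gains at least $(k-2)-(k-1)/2=(k-3)/2$ by swapping with $a_T$.

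Each such event has probability at least $2^{-k}\ge n^{-1/2}$. The events depend on disjoint sets of unrevealed pairs, so they are independent. There are $\Omega(n^2/\log^2n)$ of them. Hence the probability that none occurs is $\exp(-\Omega(n^{3/2}/\log^2n))$. A union bound over $k$ and the at most $n^n$ partitions completes the proof. ∎

For arbitrary valuations in $[0,1]$, Hoeffding's inequality shows that a random $k$-balanced partition is EF-$\varepsilon k$ with high probability for a suitable $k=O(\varepsilon^{-2}\log n)$. This is the argument used for graphs in [3]. The logarithmic range in Theorem 5.1 is therefore best possible up to a constant factor.

## 6 Conclusion

With valuations in $[0,1]$, symmetric preferences allow every agent's envy to be made an arbitrarily small fraction of the coalition size, using balanced coalitions of a suitably chosen bounded size. Without symmetry, the size may have to grow logarithmically with the population.

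The main open question is whether the size can be prescribed. That is, does every large symmetric instance have a $k$-balanced EF-$\varepsilon k$ partition for every $k\ge k_0(\varepsilon)$? Our proof changes size because Lemma 2.6 samples from tuples much longer than a coalition. A related question is whether coalitions of size $k-1$ can be avoided when $k$ divides $n$.

The constants are far too large for practical use. It remains open whether coalitions of size polynomial in $1/\varepsilon$ suffice, and whether the exponent in the running time can be made independent of $\varepsilon$.
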